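# The interval ordering problem for random intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interval ordering problem, intervals are processed one at a time, and each pays $f(x)$, where $x$ is the length of its part that is not yet covered. We ask what an optimal ordering costs when $n$ intervals have independent uniform endpoints in $[0,1]$. All our asymptotics hold in probability.

We prove that the smallest achievable maximum of these lengths is asymptotic to $\pi/\sqrt{3n\ln n}$. For $f(x)=x^p$ with fixed $p>1$ we determine the optimal cost, including its leading constant, and find a phase transition at $p=2$. For $f(x)=2^x$ and uniform integer endpoints we determine the logarithm of the optimal cost asymptotically. Finally, we show that on these random instances the greedy algorithm loses a polynomial factor for every fixed $p>1$.

## 1 Introduction

Consider a finite sequence of intervals $[a,b)$ on the real line. The *exposed part* of an interval consists of its points that lie in no earlier interval. Given a function $f$, the *cost* of the sequence is the sum of $f(x)$ over the lengths $x$ of the exposed parts. Dürr, Queyranne, Spieksma, Talla Nobibon and Woeginger [1] introduced the problem of ordering a given set of intervals at minimum cost. They also introduced a *bottleneck variant*, which for increasing $f$ asks to minimize the largest exposed length. We study the optimal values on a typical instance.

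**Definition 1. The Random Interval Ordering Problem:** Let $\mathcal I_n$ consist of $n$ independent intervals, each spanned by two independent uniform points of $[0,1]$. Determine the asymptotics of the minimum cost $\mathrm{OPT}_p$ of an ordering of $\mathcal I_n$ for $f(x)=x^p$, and of the minimum $B$, over all orderings, of the largest exposed length.

An event holds *whp* if its probability tends to $1$ as $n\to\infty$. We write $X\sim x$ if $X/x\to1$ in probability. Intervals of the line that need not belong to the instance are called *segments*. Two informal examples indicate what to expect.

**Example 1.** There are two obvious lower bounds on $B$. The first interval of an ordering is entirely exposed, and a covered gap between consecutive endpoints is exposed in one step. These bounds have order $1/n$ and $(\ln n)/n$. Both turn out to be far too small.

**Example 2.** Suppose that a segment of length $L$ has been covered. The right endpoints of the intervals that start in it have density about $2nL$, so the segment can be extended by a step of length about $1/(2nL)$. Growth is therefore easy once $L$ is well above $n^{-1/2}$, and its cost for $f(x)=x^p$ is proportional to $\int L^{1-p}\,dL$. For $p>2$ the early steps dominate, and it pays to search the line for an exceptionally good starting point.

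Our main results say that growing a single segment is asymptotically optimal, and they identify its cost. For the bottleneck variant we prove (Theorem 3)

$$B\sim\frac{\pi}{\sqrt{3n\ln n}}.$$

For every fixed $p>1$ we prove (Theorems 1 and 2)

$$
\mathrm{OPT}_p\sim v_p:=
\begin{cases}
\dfrac{\Gamma(p+1)}{2-p}\,(2n)^{1-p}, & 1<p<2,\\[2ex]
\dfrac{\ln n}{2n}, & p=2,\\[2ex]
\dfrac{\ln n}{p-2}\left(\dfrac{(p-2)\,G_p}{p\,n\ln n}\right)^{p/2}, & p>2,
\end{cases}
$$

where $G_p$ is the explicit integral (1) below. We then treat the cost function $2^x$ with uniform integer endpoints (Theorem 4), and the greedy algorithm on $\mathcal I_n$ (Theorem 5).

Section 2 explains where the question comes from and discusses earlier work. Section 3 constructs good orderings, and Section 4 proves the matching lower bounds. Section 5 derives the two consequences, and Section 6 lists open questions.

## 2 Motivation

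The interval ordering problem arose in [1] from the reconstruction of a protein backbone. The shape of the backbone is encoded by an unknown bit string, and each measured distance provides a test for one substring. A brute-force search handles the tests one after another, and spends $2^x$ trials on a test that involves $x$ bits not yet determined. The optimal value of the ordering problem is thus the best running time of this search.

Earlier work concerns the complexity of finding the ordering. Dürr et al. proved NP-hardness for general $f$. They also showed that the *greedy algorithm*, which always selects an interval with a shortest exposed part, minimizes the largest exposed length [1, Section 3.3]. Pawlowski and Froese [2] gave a polynomial-time algorithm whenever $f-f(0)$ is superadditive or subadditive, which includes $x^p$ and $2^x$. Souza et al. [3] studied the extension to general set systems.

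These results do not say how large the optimum typically is, or how many tests make the search fast. We know of no earlier asymptotic result on this question. We use the standard model of random intervals [4]. It is meant as a baseline, and not as a description of laboratory data.

The closest methods come from the study of nucleation. Aizenman and Lebowitz [5] showed that bootstrap percolation is driven by rare local configurations that grow without stopping, and Holroyd [6] found the sharp threshold in two dimensions. Gravner and Sivakoff [7] obtained the threshold $\pi^2/(6\ln n)$ for jigsaw percolation on a ring of $n$ vertices, in which adjacent arcs merge when a random edge joins them. We borrow this picture of growth, and the doubling argument of [5]. The integral behind our bottleneck constant was evaluated by Holroyd, Liggett and Romik [8, Theorem 6].

In our problem one interval can join arbitrarily many covered segments, and a sum objective can trade a few long steps against many short ones. We handle both features by recording only the order in which the cells of a fixed grid become covered. This takes the place of the hierarchies used in [6].

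## 3 Some orderings of small cost

Let $f_p(x)=x^p$ for $1<p<\infty$. Let $f_\infty(x)=0$ for $x\le1$ and $f_\infty(x)=\infty$ for $x>1$. In Sections 3 and 4 we write $f=f_p$. These functions are non-negative and superadditive. In particular, if a set of length at most $x$ remains to be covered, then every completion of the ordering costs at most $f(x)$.

Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\{(a,b)\in\mathbb R^2:a<b\}$, viewed as a set of intervals. Its intervals inside $[0,1]$ are distributed like those of Definition 1, and their number is Poisson with mean $\lambda/2$. For upper bounds we take $\lambda=2(n-n^{2/3})$, and couple so that whp these intervals all belong to $\mathcal I_n$. For lower bounds we take $\lambda=2(n+n^{2/3})$, and couple so that whp $\mathcal I_n\subseteq\Pi$.

### 3.1 Chains

The *chain* of an interval $[a,b_0)\in\Pi$ is the following sequence of intervals. It starts with $[a,b_0)$. Once $[a,b_i)$ is covered, consider the intervals of $\Pi$ that start in $[a,b_i)$ and end after $b_i$, and select the one with the smallest right endpoint $b_{i+1}$. Its exposed part is $[b_i,b_{i+1})$. Put

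$$L_i=b_i-a,\qquad X_i=L_{i+1}-L_i,\qquad u_i=\lambda L_i,\qquad T(x)=\min\{i:L_i>x\}.$$

We reveal $\Pi$ in increasing order of right endpoints, and always choose $b_0$ as a stopping time. By the strong Markov property, the *step* $X_i$ is then exponential with rate $u_i$, given the past. In particular $L_i\to\infty$ almost surely.

**Lemma 1.** *Let $1<p<\infty$. Given $L_0$, for every $x\ge L_0$,*

$$\mathbb E\sum_{i<T(x)}X_i^p\le\Gamma(p+1)\Big(1+\frac1{\lambda L_0^2}\Big)^{p-1}\int_{L_0}^{x+1/(\lambda L_0)}(\lambda y)^{1-p}\,dy.$$

**Proof.** The function $h(y)=(\lambda y)^{1-p}$ is convex, and $H(y)=\int_{L_0}^y h$ is increasing and concave. Given the past, Jensen's inequality yields

$$\mathbb E\big[H(L_{i+1})-H(L_i)\big]=\int_0^\infty e^{-u_iz}h(L_i+z)\,dz\ge\frac{h(L_i+1/u_i)}{u_i}\ge u_i^{-p}\Big(1+\frac1{\lambda L_0^2}\Big)^{1-p},$$

while $\mathbb E X_i^p=\Gamma(p+1)u_i^{-p}$. Sum over $i<T(x)$. By memorylessness, $L_{T(x)}-x$ has mean at most $1/(\lambda L_0)$. Hence $\mathbb E H(L_{T(x)})\le H(x+1/(\lambda L_0))$, and the claim follows. ∎

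### 3.2 Exponents up to two

In this range the starting point hardly matters.

**Lemma 2.** *Let $1<p\le2$. There is an event $\mathcal E$, holding whp, with $\mathbb E[\mathrm{OPT}_p\mathbf 1_{\mathcal E}]\le(1+o(1))v_p$.*

**Proof.** Put $\ell=n^{-1/2}(\ln n)^{1/4}$, so that $\lambda\ell^2\to\infty$ and $\ell^p=o(v_p)$. Let $\mathcal E$ be the event that the coupling succeeds and that some interval of $\Pi$ starts in $[0,\ell]$ and ends in $[2\ell,3\ell]$. Take the one that ends first. Process its chain up to the last index $k$ with $b_k\le1$, and then the rest of $\mathcal I_n$ in any order. The cost is at most

$$L_0^p+\sum_{i<k}X_i^p+(X_k+\ell)^p.$$

Let $S=\sum_{i<T(1)}X_i^p$. Since $k<T(1)$, the triangle inequality gives $\mathrm{OPT}_p^{1/p}\le4\ell+S^{1/p}$. Since $L_0\ge\ell$, Lemma 1 gives $\mathbb E[S\mid L_0]\le(1+o(1))v_p$. Minkowski's inequality completes the proof. ∎

### 3.3 Exponents above two and the bottleneck variant

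Now let $2<p\le\infty$ and $\beta=1-2/p$, with the conventions $2/\infty=0$ and $e^{-\infty}=0$. Define

$$M(s)=\int_0^\infty e^{sx-f(x)}\,dx,\qquad G=G_p=\int_{-\infty}^{\infty}\Big(\frac1{M(s)}-\max\{-s,0\}\Big)\,ds.\tag{1}$$

The function $M$ is smooth and increases from $0$ to $\infty$. For $u>0$, let $s(u)$ solve $uM(s)=1$, and put

$$g(u)=u+s(u),\qquad q_u(x)=u\,e^{s(u)x-f(x)}\quad(x\ge0).$$

Then $q_u$ is a probability density.

**Lemma 3.**

1. *The function $g$ is positive and non-increasing, and $\int_0^\infty g=G<\infty$. Moreover $G_\infty=\pi^2/3$.*
2. *Let $p<\infty$, let $X$ have density $q_u$, and put $\kappa(u)=\mathbb E X^p/\mathbb E X$. Then $\int_0^\infty\kappa=2G/p$.*
3. *For $u$ in a compact subset of $(0,\infty)$ there is a constant $c$ with $q_u(x)\le ce^{-x}$. In particular, a variable with density $q_u$ is at least $1/(2c)$ with probability at least $1/2$.*

**Proof.** (1) Since $M(-u)<1/u$, we have $s(u)>-u$, so $g>0$. Superadditivity gives

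$$M(s)^2\ge\int_0^\infty\!\!\int_0^\infty e^{s(x+y)-f(x+y)}\,dx\,dy=M'(s).$$

Hence $g'=1-M(s)^2/M'(s)\le0$.

The point $(u,u+s)$ lies in the region $\{(u,v):u>0,\ 0<v<g(u)\}$ exactly when $\max\{-s,0\}<u<1/M(s)$. So this region has area $G$.

The integrand defining $G$ decays exponentially as $s\to\infty$. For $p<\infty$ and $r>0$, Jensen's inequality gives $rM(-r)\ge\exp(-\Gamma(p+1)r^{-p})$. So the integrand is $O(|s|^{1-p})$ as $s\to-\infty$, and $G$ is finite. For $p=\infty$ the integrand equals $|s|/(e^{|s|}-1)$, whose integral is $\pi^2/3$.

(2) Integrating the derivative of $xq_u(x)$ gives $p\,\mathbb E X^p=1+s\,\mathbb E X$. Also $\mathbb E X=uM'(s)=-1/(us'(u))$. Therefore $p\kappa=s-us'=g-ug'$. As $g$ is monotone and integrable, $ug(u)$ tends to $0$ at both ends. Integration by parts gives $p\int\kappa=2G$.

(3) The values $s(u)$ are bounded, and $f$ grows faster than linearly. ∎

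Define the scale

$$t_p=\sqrt{\frac{\beta G}{n\ln n}},\qquad\text{so that}\qquad t_\infty=\frac{\pi}{\sqrt{3n\ln n}}\quad\text{and}\quad v_p=\frac{\ln n}{p-2}\,t_p^{\,p}\ \ (p<\infty).$$

We will measure lengths in units of $\gamma t_p$, for a constant $\gamma>0$. Then $[0,1]$ becomes $[0,N]$ with $N=1/(\gamma t_p)$, and the intensity becomes $\lambda\sim2\gamma^2\beta G/\ln n$. Thus $\lambda\to0$, and

$$\ln N\sim\frac{\gamma^2\beta G}{\lambda},\qquad \frac{2G}{p\lambda}\sim\frac{\ln n}{\gamma^2(p-2)}\quad(p<\infty).\tag{2}$$

Fix $\eta>0$. A *trial at $z$* looks for intervals of $\Pi$ that start in $[z,z+\frac14]$ and end in $[z+\frac34,z+1]$. If there are any, it runs the chain of the one that ends first, so that $\frac12\le L_0\le1$. The trial *succeeds* if this chain exists and

$$\sum_{i<T(\lambda^{-3})}f(X_i)\le\frac{2G/p+\eta}{\lambda}.$$

For $p=\infty$ this says that all these steps are at most $1$. For small $\lambda$, the outcome depends only on the intervals inside the *window* $[z,z+2\lambda^{-3}]$, since a step that leaves the window is too long for success.

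**Lemma 4.** *For all sufficiently small $\lambda$, a trial succeeds with probability at least $e^{-(\beta G+\eta)/\lambda}$.*

**Proof.** The first interval exists with probability $1-e^{-\lambda/16}=e^{-o(1/\lambda)}$. For the steps we use the standard exponential change of measure. Let $Q$ be the law under which $X_i$ has conditional density $q_{u_i}$. On the support of $q_u$, the likelihood ratio of a step is

$$ue^{-ux}/q_u(x)=e^{f(x)-g(u)x}.\tag{3}$$

**Case 1: $p=\infty$.** Under $Q$ all steps are at most $1$, and $T(\lambda^{-3})$ is finite by Lemma 3(3). For $y\in[L_i,L_{i+1}]$ we then have $L_i\ge\max\{y-1,\frac12\}$. Since $g$ is non-increasing,

$$\sum_i g(u_i)X_i\le\int_{1/2}^\infty g\big(\lambda\max\{y-1,\tfrac12\}\big)\,dy\le g(\lambda/2)+\frac G\lambda=\frac{G+o(1)}\lambda.$$

The claim follows from (3).

**Case 2: $p<\infty$.** Fix $\varepsilon>0$ and $0<\mu<1<A$. We divide the chain into three stages.

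*Stage 1 lasts until $T(\mu/\lambda)$.* We require all its steps to lie in $[\frac12,1]$. Then $L_i\ge(i+1)/2$, so there are at most $k=\lfloor2\mu/\lambda\rfloor$ steps, and they cost at most $2\mu/\lambda$. Step $i$ meets the requirement with conditional probability at least $\frac12u_ie^{-u_i}\ge\lambda(i+1)/12$. So the whole stage meets it with probability at least

$$k!\,(\lambda/12)^k\ge(\mu/36)^{2\mu/\lambda}.$$

*Stage 2 lasts until $T(A/\lambda)$.* Run it under $Q$, from any length in $(\mu/\lambda,\mu/\lambda+1]$. The following estimates are uniform in this length, and sums range over the stage.

All $u_i$ lie in $[\mu,A]$. By Lemma 3(3), the expected number of steps is $O(1/\lambda)$, and with probability $1-o(1)$ no step exceeds $\lambda^{-1/2}$. The sum $\sum(X_i^p-\kappa(u_i)X_i)$ is a stopped martingale whose increments have bounded conditional variance, so its second moment is $O(1/\lambda)$. Since $\lambda X_i=u_{i+1}-u_i$, convergence of Riemann sums now gives

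$$\lambda\sum g(u_i)X_i\to\int_\mu^A g,\qquad\lambda\sum X_i^p\to\int_\mu^A\kappa$$

in $Q$-probability. By (3) and Lemma 3(2), under the original law this stage costs at most $(2G/p+\varepsilon)/\lambda$ with probability at least

$$\frac12\exp\Big(-\frac1\lambda\Big(\int_\mu^A(g-\kappa)+2\varepsilon\Big)\Big).$$

*Stage 3 is the remainder.* By Lemma 1 with $x\to\infty$, a chain that has reached length $A/\lambda$ has expected future cost at most

$$C_pA^{2-p}/\lambda,\tag{4}$$

where $C_p$ depends only on $p$. With probability at least $\frac12$ the cost is at most twice this amount.

Add the three costs and multiply the three conditional probabilities. Since $\int_0^\infty(g-\kappa)=\beta G$, the claim follows when $\varepsilon$ and $\mu$ are small enough and $A$ is large enough. ∎

**Lemma 5.** *Let $\gamma>1$. In the original units, the following hold whp.*

1. *If $2<p<\infty$, then $\mathrm{OPT}_p\le\gamma^pv_p$.*
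2. *There is an ordering of $\mathcal I_n$ in which each exposed part is contained in two segments of total length at most $\gamma t_\infty$. For all but $O(\ln^4n)$ exposed parts, this total length is $O(t_\infty/\sqrt{\ln n})$.*

**Proof.** Use the unit $\gamma t_p$, with $p=\infty$ for (2), and take $\eta<(\gamma^2-1)\beta G$. Run trials in consecutive windows inside $[0,N/3]$. There are $\lfloor N\lambda^3/6\rfloor$ trials, and they are independent. By (2) and Lemma 4, whp one of them succeeds.

Continue the chain of the first successful trial. The position at which its success becomes known is a stopping time, so the later steps are again exponential, with rates at least $\lambda^{-2}$. Since $n\exp(-\lambda^{-3/2})\to0$, whp the next $n$ steps are all at most $\sqrt\lambda$. Whp these include the step that leaves $[0,N]$, because $[0,N]$ contains at most $n$ intervals of $\Pi$. For $p<\infty$, the later steps have expected cost $o(1/\lambda)$, by (4) with $A=\lambda^{-2}$.

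Our ordering starts with the part of this chain inside $[0,N]$. It covers a segment $[a,b)$ with $a\le N/3$ and $b\ge N-\sqrt\lambda$.

Next, put $r=N(\ln n)^2/n=n^{-1/2+o(1)}$. By a union bound over a grid of mesh $r/2$, whp every segment of length $r$ in $[0,N/3]$ contains the left endpoint of an interval of $\mathcal I_n$ that ends in $[N/3,2N/3]$. Process those of them that start before $a$, in decreasing order of left endpoints. Their exposed parts are segments of length at most $r$. For $p<\infty$ they cost at most $Nr^{p-1}=o(1)$ in total.

What remains of $[0,N]$ consists of two segments of total length at most $r+\sqrt\lambda$. Process the remaining intervals in any order.

For $p<\infty$ the total cost is at most $(2G/p+\eta+o(1))/\lambda$. Returning to the original units and using (2), we obtain the first claim when $\eta$ is small. For $p=\infty$, all steps of the chain that we use are at most $1$. Those longer than $\sqrt\lambda$ lie in one window, so there are at most $2\lambda^{-7/2}$ of them. This gives the second claim. ∎

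## 4 Lower bound results

We now show that no ordering does substantially better, however many segments it grows and merges.

### 4.1 Cells and guards

A finite point set $P$ cuts a segment $W$ into half-open *pieces*. Let $F(W,P)$ be the sum of $f$ over their lengths. By superadditivity, adding points to $P$ does not increase $F(W,P)$.

Divide the line into *cells* $[iw,(i+1)w)$, $i\in\mathbb Z$. A *run* is a set of consecutive cells. Given a finite sequence $\sigma$ of intervals from $\Pi$, list the cells that it covers as $W_1,W_2,\ldots$, in the order in which they become completely covered. Break ties arbitrarily.

Let $R_j$ be the maximal run within $\{W_1,\ldots,W_j\}$ that contains $W_j$. The two cells adjacent to $R_j$ are the *guards* of $W_j$. Let $P_j$ be the set of endpoints of those intervals of $\Pi$ that have both endpoints in the union of $R_j$ and these guards.

**Lemma 6.** *Each piece into which $P_j$ cuts $W_j$ lies in a single exposed part of $\sigma$. Consequently, the cost of $\sigma$ is at least $\sum_jF(W_j,P_j)$.*

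**Proof.** Let $I$ be the interval that completes the covering of $W_j$. Neither guard is completely covered before $I$, since it would then belong to $R_j$. So if an interval before $I$ has one endpoint in $W_j$, its other endpoint cannot lie beyond a guard. Both its endpoints therefore belong to $P_j$.

It follows that each interval before $I$ either contains a given piece or is disjoint from it. The piece is thus exposed by the first of these intervals that contains it, or by $I$ if there is none. The pieces of all cells are pairwise disjoint, so the bound on the cost follows from superadditivity. ∎

The lemma is useful because $R_j$ has at most $j$ cells. Whatever the ordering, the cells that are covered early can be cut by only few endpoints.

### 4.2 Exponents up to two

**Theorem 1.** *For the random instance $\mathcal I_n$ and fixed $1<p<2$,*

$$\mathrm{OPT}_p\sim\frac{\Gamma(p+1)}{2-p}(2n)^{1-p},\qquad\text{and}\qquad\mathrm{OPT}_2\sim\frac{\ln n}{2n}.$$

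**Proof.** Use the original units and $w=n^{-1/2}\ln n$, so that $\lambda w^2\sim2\ln^2n$. Fix $\varepsilon>0$.

Consider a run of $k$ cells and a cell $W$ in it. Let $P$ be the set of endpoints of the intervals of $\Pi$ with both endpoints in the run. Then $|P\cap W|=Y_1+2Y_2$, where $Y_1$ and $Y_2$ are Poisson with means $(k-1)\lambda w^2$ and $\lambda w^2/2$. Given these numbers, $P\cap W$ is distributed as a set of independent uniform points of $W$.

Put $h=\lceil(1+\varepsilon)k\lambda w^2\rceil$. By Chernoff's bound, $|P\cap W|<h$ except with probability $e^{-\Omega(\ln^2n)}$. Add uniform points until there are $h-1$. The pieces then have lengths distributed as $wE_i/(E_1+\cdots+E_h)$, with independent standard exponential variables $E_i$. Apply Chernoff's bound to the upper tail of $\sum E_i$ and to the lower tail of $\sum E_i^p$; the latter needs no exponential moment, as the terms are non-negative. We obtain

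$$F(W,P)\ge(1-O(\varepsilon))\,\Gamma(p+1)\,w\,(\lambda kw)^{1-p}\tag{5}$$

except with probability $e^{-\Omega(\ln^2n)}$. So whp (5) holds for all runs in $[-1,2]$ and all their cells.

Whp some interval of $\mathcal I_n$ has length $1-o(1)$, so every ordering covers $J=(1-o(1))/w$ cells. The run $R_j$ together with its guards has at most $j+2$ cells. By Lemma 6 and (5),

$$\mathrm{OPT}_p\ge(1-O(\varepsilon))\,\Gamma(p+1)\sum_{j=1}^Jw\big(\lambda(j+2)w\big)^{1-p}\ge(1-O(\varepsilon))\,\Gamma(p+1)\,\lambda^{1-p}\int_{3w}^{Jw}y^{1-p}\,dy.$$

The right-hand side is $(1-O(\varepsilon)-o(1))v_p$.

Finally, put $Z=\mathrm{OPT}_p\mathbf 1_{\mathcal E}/v_p$, with $\mathcal E$ as in Lemma 2. The lower bound gives $\mathbb E(1-Z)_+\to0$. Lemma 2 then gives $\mathbb E(Z-1)_+=\mathbb EZ-1+\mathbb E(1-Z)_+\to0$. Hence $Z\to1$ in probability. ∎

### 4.3 Exponents above two and the bottleneck variant

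Let $2<p\le\infty$, with the notation of Section 3.3. An ordering can now profit from very unlikely configurations, so we need exponential moments.

**Lemma 7.** *For every compact subset of $(0,\infty)$ there is a constant $C\ge1$ with the following property. If $P$ is a Poisson process whose rate $u$ lies in this subset, then $\mathbb Ee^{-F(W,P)}\le Ce^{-g(u)|W|}$ for every segment $W$.*

**Proof.** Let $\ell=|W|$, and let $*$ denote convolution on $[0,\infty)$. Summing over the number $k$ of pieces gives

$$\mathbb Ee^{-F(W,P)}=\sum_{k\ge1}u^{k-1}e^{-u\ell}\,(e^{-f})^{*k}(\ell)=\frac{e^{-g(u)\ell}}u\sum_{k\ge1}q_u^{*k}(\ell).$$

Let $S_0=0,S_1,\ldots$ be a random walk with step density $q_u$. By Lemma 3(3), it visits each half-open segment of length $1/(2c)$ at most twice in expectation. Hence

$$\sum_{k\ge1}q_u^{*k}(\ell)=\mathbb E\sum_{k:\,S_k\le\ell}q_u(\ell-S_k)\le2c\sum_{j\ge0}e^{-j/(2c)},$$

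and this bound depends only on the compact subset. ∎

**Lemma 8.** *For every $\eta>0$ there are $\delta>0$ and an integer $K$ such that the following holds for all sufficiently small $\lambda$, all $N>0$ and all $y\ge0$. Take cells of length $w=\delta/\lambda$. With probability at least*

$$1-Ne^{\,y-(G-\eta)/\lambda},$$

*every sequence of intervals of $\Pi$ inside $[0,N]$ that covers $K$ consecutive cells satisfies $\sum_jF(W_j,P_j)>y$.*

**Proof.** Choose $0<2\mu<A$ with $\int_{2\mu}^Ag>G-\eta/3$. Let $C$ be the constant of Lemma 7 for $[\mu,\mu+2A]$. Then choose $K$ so large that $\delta=A/K$ satisfies $\delta\le\mu$ and $6A\delta C^2\le\eta/3$.

Given a sequence as in the statement, consider the first $j$ for which $R_j$ has at least $K$ cells, and put $R=R_j$. One new cell joins at most two runs, so $R$ has $k<2K$ cells. The runs and guards of the cells of $R$ are determined by $R$ and by the order in which its cells are listed. There are at most $(N/w)K(2K)!$ choices of $R$ and this order. Fix one, renumber its cells as $W_1,\ldots,W_k$ in this order, and put $\Sigma=\sum_{j\le k}F(W_j,P_j)$.

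Call an interval of $\Pi$ *exceptional* if, for some $j\le k$, it has one endpoint in $W_j$ and the other in $W_j$ or in a guard of $W_j$. The number $Y$ of exceptional intervals is Poisson, with mean at most $3k\lambda w^2\le6A\delta/\lambda$.

Every other point of $P_j\cap W_j$ belongs to a non-exceptional interval that joins $W_j$ to one of $W_1,\ldots,W_{j-1}$. These points form a Poisson process on $W_j$ with a constant rate of at most $(j-1)\lambda w=(j-1)\delta$. These $k$ processes and the exceptional intervals are mutually independent, because they come from disjoint sets of pairs of cells. Add independent points to raise the rate on $W_j$ to $\mu+j\delta$. This can only decrease $\Sigma$.

Now condition on the exceptional intervals. Their endpoints cut the $k$ cells into at most $k+2Y$ segments, and Lemma 7 applies independently to each segment. Since $g$ is positive and non-increasing,

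$$
\begin{aligned}
\mathbb Ee^{-\Sigma}&\le\mathbb E\big[C^{k+2Y}\big]\exp\Big(-\frac\delta\lambda\sum_{j=1}^Kg(\mu+j\delta)\Big)\\
&\le C^{2K}\exp\Big(\frac{6A\delta C^2}\lambda-\frac1\lambda\int_{2\mu}^Ag\Big)\le C^{2K}e^{-(G-2\eta/3)/\lambda}.
\end{aligned}
$$

Markov's inequality gives $\Pr(\Sigma\le y)\le e^y\,\mathbb Ee^{-\Sigma}$. Sum over the choices of $R$ and its order. For small $\lambda$ we have $K(2K)!\,C^{2K}/w\le e^{\eta/(3\lambda)}$, which proves the claim. ∎

**Theorem 2.** *For the random instance $\mathcal I_n$ and fixed $2<p<\infty$,*

$$\mathrm{OPT}_p\sim\frac{\ln n}{p-2}\left(\frac{(p-2)\,G_p}{p\,n\ln n}\right)^{p/2}.$$

**Proof.** Use the unit $t_p$, and apply Lemma 8 with small $\eta$ and $y=(2G/p-2\eta)/\lambda$. By (2) with $\gamma=1$, the failure probability is $e^{-(\eta+o(1))/\lambda}$, which tends to $0$. Whp some interval of $\mathcal I_n$ has length at least $N/2$, so every ordering covers $K$ consecutive cells. By Lemma 6, whp every ordering costs more than $y$. By (2), this is $(1-O(\eta)-o(1))v_p$ in the original units. Lemma 5(1) gives the matching upper bound. ∎

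**Theorem 3.** *For the random instance $\mathcal I_n$,*

$$B\sim t_\infty=\frac\pi{\sqrt{3n\ln n}}.$$

*Moreover, for fixed $0<\gamma<1$ the following holds whp. If a sequence of intervals from $\mathcal I_n$ covers a segment of length $n^{-1/2}\ln n$, then one of its exposed parts contains a segment longer than $\gamma t_\infty$.*

**Proof.** Use the unit $\gamma t_\infty$, and apply Lemma 8 with $p=\infty$, $y=0$ and $\eta<(1-\gamma^2)G$. By (2), the failure probability tends to $0$. In the original units, $K+1$ cells have length $O(\sqrt{(\ln n)/n})$, so a sequence as in the statement covers $K$ consecutive cells. Hence $F(W_j,P_j)>0$ for some $j$, which means that some piece is longer than one unit. By Lemma 6 this piece lies in one exposed part.

This proves the second statement, and with it the lower bound on $B$. Lemma 5(2) gives the upper bound. ∎

## 5 Two consequences

### 5.1 The cost function $2^x$

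We return to the search problem of Section 2.

**Theorem 4.** *Let $m=m(n)$ be a positive integer. Take $n$ intervals whose endpoints are independent and uniform in $\{1,\ldots,m\}$, where equal endpoints give an empty interval. The optimal cost $\mathrm{OPT}$ for $f(x)=2^x$ satisfies*

$$\log_2\mathrm{OPT}\sim\max\Big\{\log_2n,\ \frac{\pi m}{\sqrt{3n\ln n}}\Big\}.$$

**Proof.** Obtain the instance from $\mathcal I_n$ by replacing $[a,b)$ with $[\lceil ma\rceil,\lceil mb\rceil)$. An integer $j$ lies in the new interval exactly when $j/m$ lies in the old one. So in every ordering, each new exposed length is the number of multiples of $1/m$ in the old exposed part.

Every interval costs at least $1$. By Theorem 3, for fixed $\gamma<1$ we therefore have whp

$$\mathrm{OPT}\ge\max\{n,\ 2^{\gamma mt_\infty-1}\}.$$

By Lemma 5(2), for fixed $\gamma>1$ we have whp

$$\mathrm{OPT}\le O(\ln^4n)\,2^{\gamma mt_\infty+2}+n\,2^{o(mt_\infty)+2}.$$

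Take logarithms and let $\gamma$ tend to $1$. ∎

**Remark.** For $n\le m^2$, Theorem 4 shows that the optimally ordered search whp takes time polynomial in $m$ exactly when $n=\Omega(m^2/\ln^3m)$. If $n\sim cm^2/\ln^3m$, its cost is $m^{\theta+o(1)}$ with $\theta=\max\{2,\ \pi\ln2/\sqrt{6c}\}$.

### 5.2 The greedy algorithm

Dürr et al. [1, Example 2] constructed instances with $f(x)=2^x$ on which the greedy algorithm has an unbounded ratio. For power costs, it has an unbounded ratio on almost all instances.

**Theorem 5.** *For fixed $1<p<\infty$ and $f(x)=x^p$, the greedy ordering of $\mathcal I_n$ whp has cost $n^{(1-p)/2+o(1)}$. It thus exceeds $\mathrm{OPT}_p$ by a factor $n^{\min\{p-1,\,1\}/2+o(1)}$.*

**Proof.** The greedy algorithm minimizes the largest exposed length [1, Section 3.3], and the exposed lengths add up to at most $1$. So its cost is at most $B^{p-1}$, and Theorem 3 gives the upper bound.

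For the lower bound, let $\sigma$ be the part of the greedy ordering before the first exposed length greater than $t_\infty/2$. By the greedy rule, $\sigma$ includes every interval of length at most $t_\infty/2$. Put $D=n^{-1/2}\ln^2n$. A segment of length $D/2$ in $[0,1]$ contains $\Omega(\ln^{3/2}n)$ such intervals in expectation. By a union bound over a grid, whp every segment of length $D$ in $[0,1]$ contains one.

On the other hand, Theorem 3 shows that whp all components of the union of $\sigma$ are shorter than $D$. So there are at least $\lfloor1/(2D)\rfloor$ components. The first interval processed in each component is entirely exposed.

The expected number of intervals shorter than $n^{-1/2}\ln^{-3}n$ is at most $2n^{1/2}\ln^{-3}n=o(1/D)$. Hence whp the greedy ordering costs at least

$$\frac1{4D}\big(n^{-1/2}\ln^{-3}n\big)^p=n^{(1-p)/2+o(1)}.$$

The ratio follows from Theorems 1 and 2. ∎

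## 6 Conclusion

For intervals with independent uniform endpoints, we have determined the leading term of the optimum for the bottleneck variant and for every cost function $x^p$ with fixed $p>1$. In each case an asymptotically optimal ordering grows a single segment. For $p<2$ its cost is spread over the whole line. For $p>2$ almost all of the cost is paid in a window of length $n^{-1/2+o(1)}$, and the constant is set by a large deviation.

Our results are of first order only. In bootstrap percolation the convergence to the limiting constant is very slow [9]. We expect a relative correction of order $1/\sqrt{\ln n}$ in Theorem 3, but we have not proved this. The fluctuations of $B$ and of $\mathrm{OPT}_p$ are also open. For the application, it would be useful to treat distributions that favor short intervals, where many segments may have to grow at once.
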